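# A Short Proof, and a Correction, of the Convergence Rate for Nonnegative-Score Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y=\mathbf AX$, where the components of the $p$-vector $X$ are nonnegative and uncorrelated with unit variance, and $p$ is fixed. Suppose that $X$ has $4+\epsilon$ moments, and that its density is at least a multiple of $u^{c-1}$ at distance $u$ from a specified part of each face of the orthant. The main theorem of Bajorski, Hall and Rubinstein (2013) asserts that their estimator of $\mathbf A$ converges uniformly at rate $\max(n^{-1/c},n^{-1/2})$. We give a short, elementary proof of this assertion when $p=2$, when $c\ge(8+2\epsilon)/(2+\epsilon)$, and when $X$ is uniformly bounded. For all other $(p,c,\epsilon)$ with $p\ge3$ the assertion is false, provided that the density constant of the class is small enough and its moment bound large enough. After a simple reweighting of the estimator, the same proof gives the asserted rate under exactly the original assumptions.

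**Key words and phrases:** Heavy tails, negativity score, orthogonal matrix, permutation, principal component analysis, rate of convergence, sufficiently scattered condition.

## 1. Introduction and Summary

Nonnegative-score principal component analysis represents an observed vector as a linear transformation of nonnegative, uncorrelated scores. It was introduced by Bajorski, Hall and Rubinstein (2013), henceforth BHR, for problems such as hyperspectral imaging, where a negative score has no physical meaning. Their estimator whitens the data and then rotates them so that the most negative coordinate is as large as possible. Their main result, Theorem 2, gives a uniform rate of convergence for this estimator. For its proof they refer to an unpublished manuscript (Hall, Bajorski and Rubinstein (2009)). We have not seen that manuscript, and we know of no published proof.

Two other lines of work are close to ours. One is nonnegative independent component analysis, where whitening followed by rotation was justified for independent sources by Plumbley (2002). The other concerns uniqueness in nonnegative matrix factorisation; see Donoho and Stodden (2003) and, especially, the "sufficiently scattered" condition of Huang, Sidiropoulos and Swami (2014). From the latter we borrow a key idea: the squared row sums of a $p\times p$ orthogonal matrix add to $p$, so if no row sum is below 1 then all of them equal 1. Dorrell, Latham and Whittington (2026) use a related scattering argument. Barbarino, Gillis and Saha (2025) prove stability of minimum-volume factorisation under a scattering condition, with a general error bound of the order of the square root of the noise level. Chen et al. (2021) give finite-sample bounds for topic models. Those stability results concern different estimators, and none is used here.

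We make the following contributions, all under the density and moment assumptions of BHR.

(1) We bound the distance from an orthogonal matrix to the permutations, linearly, by its negativity on finitely many boxes. The proof is a single quadratic inequality summed over the rows. It needs no compactness argument, convex duality or local expansion on the rotation group. With a union bound and Chebyshev's inequality, it proves BHR's theorem when $c\ge(8+2\epsilon)/(2+\epsilon)$ or $X$ is uniformly bounded. A few more lines cover $p=2$. (See Sections 4.1–4.3.)

(2) We show that the theorem cannot be proved in its printed generality. If $p\ge3$ and $c<(8+2\epsilon)/(2+\epsilon)$, and the class of distributions is sufficiently wide, then a few large observations push every version of the estimator away from the truth. (See Sections 3 and 4.4.)

(3) We show that, if each observation's negativity is divided by one plus its whitened length, the full conclusion holds over the whole class, for every $p$, $c$ and $\epsilon$. The proof is the one in (1). (See Sections 2.2 and 3.)

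## 2. Model and Estimators

### 2.1. Classes of distributions and mixing matrices

Let $\mathcal Q$ be the nonnegative orthant of $\mathbb R^p$, where $p\ge2$; when $p=1$ there is only a variance to estimate. Write $x^{(j)}$ for the $j$th component of $x$, $e_j$ for the $j$th coordinate vector, and $\|\cdot\|$ for the Euclidean norm and its operator norm. Since $p$ is fixed, other matrix norms alter only constants.

Fix $0<C_1<C_2$, $0<C_5<C_6$ and $C_3,C_4,c,\epsilon,\delta>0$, with $\delta<\frac12p^{-1/2}C_1$. Put $q=4+\epsilon$ and
$$
\mathcal R_j=\{x\in\mathcal Q:\ C_1\le\|x\|\le C_2,\ \ x^{(k)}\ge\delta\text{ for all }k\ne j\}.
$$
As in BHR, $\mathcal F$ is the class of distributions $F$ of $X$ such that

- $X\in\mathcal Q$ with probability 1, $\operatorname{cov}X=\mathbf I$ and $E\|X\|^q\le C_4$;
- for each $j$, the density of $X$ is at least $C_3(x^{(j)})^{c-1}$ on $\mathcal R_j$.

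BHR also suppose that $X$ is "wedged in" $\mathcal Q$. Section 4.5 shows that this is automatic. The class $\mathcal A$ consists of the $p\times p$ matrices $\mathbf A$ for which the eigenvalues of $\mathbf A\mathbf A^{\rm T}$ lie in $[C_5,C_6]$.

### 2.2. Estimation of A and X

We observe $Y_i=\mathbf AX_i$, for $1\le i\le n$, where the $X_i$ are independent with distribution $F$. The estimators are computed in three steps.

(i) Form the sample covariance matrix $\widehat{\boldsymbol\Sigma}_Y$. For orthogonal $\mathbf B$, put $Z_i=\mathbf B\widehat{\boldsymbol\Sigma}_Y^{-1/2}Y_i$. (If $\widehat{\boldsymbol\Sigma}_Y$ is singular, define the estimators arbitrarily.)

(ii) Let $\widehat{\mathbf B}$ be any measurable minimiser of the negativity score
$$
S(\mathbf B)=\max_{i,j}\ \frac{\max(-Z_i^{(j)},0)}{w_i}.
$$
The *unweighted* estimator has $w_i=1$. The *weighted* estimator has $w_i=1+\|\widehat{\boldsymbol\Sigma}_Y^{-1/2}Y_i\|$.

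(iii) Put $\hat{\mathbf A}=\widehat{\boldsymbol\Sigma}_Y^{1/2}\widehat{\mathbf B}^{\rm T}$ and $\widehat X_i=\widehat{\mathbf B}\widehat{\boldsymbol\Sigma}_Y^{-1/2}Y_i$.

BHR minimise $\max_{i,j}(-Z_i^{(j)})$. Every such minimiser is a version of the unweighted estimator, so our results about that estimator apply to theirs.

## 3. Properties of the Estimators

Say that an estimator *attains the rate* $r_n$ over $\mathcal G\subseteq\mathcal F$ if, for each of its versions, there are random permutation matrices $\mathbf U_n$ such that
$$
\limsup_{n\to\infty}\,\sup_{\mathbf A\in\mathcal A}\,\sup_{F\in\mathcal G}P_F\big(\|\hat{\mathbf A}\mathbf U_n-\mathbf A\|>Cr_n\big)\to0,\tag{3.1}
$$
$$
\limsup_{n\to\infty}\,\sup_{\mathbf A\in\mathcal A}\,\sup_{F\in\mathcal G}P_F\big(\|\widehat X_i-\mathbf U_nX_i\|>Cr_n\|X_i\|\text{ for some }i\big)\to0\tag{3.2}
$$
as $C\to\infty$. The matrix $\mathbf U_n$ matches estimated labels to true ones, so it necessarily depends on the version and on $\mathbf A$. Define
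$$
\delta_n=\max(n^{-1/c},n^{-1/2}),\qquad\rho_n=n^{1/q-1/2},\qquad c_0=\frac{8+2\epsilon}{2+\epsilon}.
$$
BHR's Theorem 2 asserts that their estimator attains $\delta_n$ over $\mathcal F$, with (3.2) stated for a single $i$.

**Theorem 1.**

(a) *The weighted estimator attains the rate $\delta_n$ over $\mathcal F$.*

(b) *The unweighted estimator attains the rate $\max(\delta_n,\rho_n)$ over $\mathcal F$. This rate equals $\delta_n$ if $c\ge c_0$.*

(c) *For each $C_7>0$, the unweighted estimator attains $\delta_n$ over the distributions in $\mathcal F$ for which $P(\|X\|\le C_7)=1$.*

(d) *If $p=2$, the unweighted estimator attains $\delta_n$ over $\mathcal F$.*

The term $\rho_n$ arises because whitening makes an error of order $n^{-1/2}$, and the unweighted score multiplies this error by the length of the largest observation. The next theorem shows that the term cannot be removed. Its proviso on $C_3$ and $C_4$ is of the kind that BHR impose in their own lower bound; without some such proviso, $\mathcal F$ can be empty.

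**Theorem 2.** *Let $p\ge3$, and let $C_3$ be sufficiently small and $C_4$ sufficiently large, given the other constants. There exist $k>0$ and, for all large $n$, distributions $F_n\in\mathcal F$ such that, for each $\mathbf A\in\mathcal A$ and each version of the unweighted estimator,*
$$
\liminf_{n\to\infty}P_{F_n}\Big(\min_{\mathbf U}\|\hat{\mathbf A}\mathbf U-\mathbf A\|\ge k\rho_n\Big)\ge\frac15,
$$
*the minimum being over permutation matrices. In particular, if $c<c_0$ then (3.1) fails with $r_n=\delta_n$ and $\mathcal G=\mathcal F$.*

The last statement follows because $\rho_n/\delta_n\to\infty$ when $c<c_0$. Since $2<c_0<4$, this includes the case $c=1$ of densities bounded away from zero on each $\mathcal R_j$.

Together, the two theorems show that BHR's assertion holds for all choices of the remaining constants if and only if $p=2$ or $c\ge c_0$. BHR's Theorem 3, a minimax lower bound of order $\delta_n$, is a separate result that we neither use nor reprove.

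## 4. Appendices

Theorem 1(a)–(c) is proved entirely in Sections 4.1 and 4.2.

### 4.1. A lemma on orthogonal matrices

Let $\mathcal V$ be the set of the $p2^{p-1}$ vectors that have one component equal to 0 and all the others in $\{1,2\}$. Fix $0<\gamma<\frac12$. For $v\in\mathcal V$ and $h\ge0$, let $D_v(h)$ be the box whose $k$th side is
$$
[0,h],\qquad[1-2\gamma,\,1-\gamma]\qquad\text{or}\qquad[2+\gamma,\,2+2\gamma],
$$
according as $v^{(k)}=0$, 1 or 2.

**Lemma 1.** *Let $\mathbf O$ be orthogonal and $h,\eta\ge0$. Suppose that each box $D_v(h)$ contains a point $x$ for which every component of $\mathbf Ox$ is at least $-\eta$. Then, for some permutation matrix $\mathbf U$,*
$$
\|\mathbf O-\mathbf U\|\le8p^{3/2}(h+\eta)/\gamma .
$$

**Proof.** Put $t=h+\eta$. Two orthogonal matrices are at most 2 apart, so we may assume that $4p^{3/2}t/\gamma<1$. In particular $t<\frac12$.

Let $b^{\rm T}$ be a row of $\mathbf O$, and $b^{(j)}$ its largest entry. Among the *other* entries, let $\alpha$ be the sum of the positive ones and $-\beta$ the sum of the negative ones. Choose $v$ with $v^{(j)}=0$ and, for $k\ne j$, with $v^{(k)}=2$ exactly when $b^{(k)}<0$. The point $x\in D_v(h)$ satisfies $-\eta\le b^{\rm T}x\le h+(1-\gamma)\alpha-(2+\gamma)\beta$. Hence
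$$
\alpha-2\beta\ge\gamma(\alpha+\beta)-t.\tag{4.1}
$$

If $b^{(j)}\le0$, then $\alpha=0$ and $1\le\sum_k|b^{(k)}|\le2\beta\le t$, which is impossible. So $\sigma=b^{(j)}+\alpha$ is the sum of all the positive entries. By (4.1), $1\le\sigma+\beta\le\sigma+\frac12(\sigma+t)$, and therefore $\frac12\le\sigma\le p^{1/2}$.

Write $\mathbf 1$ for the vector of ones. Since $1=\|b\|^2\le b^{(j)}\sigma+\beta^2$, (4.1) gives
$$
(b^{\rm T}\mathbf 1)^2-1\ \ge\ (\sigma-\beta)^2-b^{(j)}\sigma-\beta^2\ =\ \sigma(\alpha-2\beta)\ \ge\ \tfrac12\gamma(\alpha+\beta)-p^{1/2}t .
$$
Summed over the rows, the left side is $\|\mathbf O\mathbf 1\|^2-p=0$. Thus $\sum_{\rm rows}(\alpha+\beta)\le2p^{3/2}t/\gamma$.

Finally, $0\le1-b^{(j)}\le\alpha+\beta$, so $b$ is within $2(\alpha+\beta)$ of $e_j$ in the $\ell_1$ norm. Replacing each row by its $e_j^{\rm T}$ gives a matrix $\mathbf U$ with $\|\mathbf O-\mathbf U\|\le4p^{3/2}t/\gamma<1$. This makes $\mathbf U$ nonsingular, so it is a permutation matrix. ∎

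### 4.2. Proof of Theorem 1(a)–(c)

All constants and $O_p$ bounds are uniform in $F\in\mathcal F$ and $\mathbf A\in\mathcal A$.

*Step 1: The sample meets every box.* Put $a_v=(C_1+C_2)/(2\|v\|)$. Since $\|v\|<2p^{1/2}$, the assumption on $\delta$ gives $a_v>\delta$. So $a_vv$ has length strictly between $C_1$ and $C_2$, and its nonzero components exceed $\delta$. We can therefore fix $\gamma$ so small that $a_vD_v(\gamma)\subseteq\mathcal R_j$ whenever $v^{(j)}=0$. For $h\le\gamma$,
$$
P\{X\in a_vD_v(h)\}\ge C_3(\delta\gamma)^{p-1}(\delta h)^c/c=:\kappa h^c .
$$
Let $h_n$ be the least $h$ for which every $a_vD_v(h)$ contains some $X_i$, or $\infty$ if there is none. Then $P(h_n>h)\le p2^{p-1}\exp(-\kappa nh^c)$ for $h\le\gamma$, and so $h_n=O_p(n^{-1/c})$.

*Step 2: Removal of $\mathbf A$.* Let $\widehat{\boldsymbol\Sigma}_X$ be the sample covariance matrix of the $X_i$, and put $\mathbf T=\widehat{\boldsymbol\Sigma}_X^{-1/2}$ and $\tau=\|\mathbf T-\mathbf I\|$. Fourth moments are bounded, so Chebyshev's inequality gives $\|\widehat{\boldsymbol\Sigma}_X-\mathbf I\|=O_p(n^{-1/2})$, whence $\tau=O_p(n^{-1/2})$. We work on the event where $\tau\le\frac12$ and $h_n\le\gamma$, whose probability tends to 1 uniformly.

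Put $\mathbf G=\mathbf B\widehat{\boldsymbol\Sigma}_Y^{-1/2}\mathbf A$, so that $Z_i=\mathbf GX_i$. As $\mathbf B$ ranges over the orthogonal matrices, $\mathbf G$ ranges over the solutions of $\mathbf G\widehat{\boldsymbol\Sigma}_X\mathbf G^{\rm T}=\mathbf I$. These are the matrices $\mathbf{OT}$ with $\mathbf O$ orthogonal, and we call them *admissible*. If $\widehat{\mathbf G}=\widehat{\mathbf O}\mathbf T$ corresponds to $\widehat{\mathbf B}$, then $\hat{\mathbf A}=\mathbf A\widehat{\mathbf G}^{-1}$, and
$$
\hat{\mathbf A}\mathbf U-\mathbf A=\mathbf A\widehat{\mathbf G}^{-1}(\mathbf U-\widehat{\mathbf G}),\qquad\widehat X_i-\mathbf UX_i=(\widehat{\mathbf G}-\mathbf U)X_i.\tag{4.2}
$$
Here $\|\mathbf A\widehat{\mathbf G}^{-1}\|\le2C_6^{1/2}$. Take $\mathbf U_n$ to be a permutation matrix nearest to $\widehat{\mathbf G}$, breaking ties in a fixed order. Then (3.1) and (3.2) both follow from $\|\widehat{\mathbf G}-\mathbf U_n\|=O_p(r_n)$.

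*Step 3: Application of the lemma.* Let $s=S(\widehat{\mathbf B})$. A sample point in $a_vD_v(h_n)$ has $\|X_i\|\le C_2$ and $w_i\le1+\|\mathbf TX_i\|\le1+2C_2$. Hence every component of
$$
\widehat{\mathbf O}X_i=\widehat{\mathbf G}X_i-\widehat{\mathbf O}(\mathbf T-\mathbf I)X_i
$$
is at least $-(1+2C_2)s-C_2\tau$. Apply Lemma 1 to the points $X_i/a_v$, and note that $\|\widehat{\mathbf G}-\widehat{\mathbf O}\|=\tau$. For a constant $K$,
$$
\|\widehat{\mathbf G}-\mathbf U_n\|\le K(h_n+\tau+s)=O_p(\delta_n)+Ks.\tag{4.3}
$$

Because each $X_i$ is nonnegative, the admissible choice $\mathbf G=\mathbf T$ shows that
$$
s\le\tau\max_i\frac{\|X_i\|}{w_i}.
$$
In case (a) the maximum is at most 2, since $\|\mathbf TX_i\|\ge\frac12\|X_i\|$. In case (c) it is at most $C_7$. In case (b) it is $O_p(n^{1/q})$, since $P(\max_i\|X_i\|>Cn^{1/q})\le C_4C^{-q}$. Substitution in (4.3) proves all three parts. ∎

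### 4.3. Proof of Theorem 1(d)

If $s=0$, then (4.3) gives the required bound. Suppose that $s>0$.

No row of $\widehat{\mathbf G}$ can have both entries positive. For, if $g$ were such a row and $g'$ the other, we could replace them by $g\cos\phi-g'\sin\phi$ and $g\sin\phi+g'\cos\phi$, with $\phi>0$ small. The new matrix is admissible. Its first row still has positive entries, and its second is at least $-s\cos\phi$ on every $X_i$. This contradicts the minimality of $s$.

By the proof of (b), $\mathbf G=\mathbf U_n^{\rm T}\widehat{\mathbf G}$ is within $\frac12$ of $\mathbf I$ with probability tending to 1 uniformly. Then $G_{11},G_{22}\ge\frac12$, and therefore $G_{12},G_{21}\le0$. Admissibility gives $\mathbf G\mathbf G^{\rm T}=\mathbf I+O(\tau)$. The off-diagonal entry $G_{11}G_{21}+G_{12}G_{22}$ is a sum of two nonpositive terms, so $G_{12}$ and $G_{21}$ are both $O(\tau)$. The diagonal entries now give $G_{jj}=1+O(\tau)$. Thus $\|\widehat{\mathbf G}-\mathbf U_n\|=O(\tau)$. ∎

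### 4.4. Proof of Theorem 2

Put $M=n^{1/q}$ and $\rho=\rho_n=Mn^{-1/2}$. Note that $n^{-1/2}=o(\rho)$ and, because $q>4$, that $M\rho\to0$.

*Step 1: The distributions.* Choose a univariate density on a bounded subset of $[0,\infty)$ that has variance 1 and is at least a multiple of $u^{c-1}$ on $(0,C_2]$. For example, give small weight to the density proportional to $u^{c-1}$ on $(0,C_2]$, and mix it with a uniform density on $[0,\ell]$, choosing $\ell$ to make the variance 1. Let $F_0$ be the $p$-fold product distribution, and let $R\ge1$ bound $\|x\|$ on its support.

For $m=1,2$, let $H_m$ be the uniform distribution on the cube
$$
\mathcal C_m=Me_m+(e_3+\dots+e_p)+[0,n^{-1}]^p .
$$
Define
$$
dF_n=(1+\pi_n)\,dF_0+3n^{-1}(dH_1+dH_2),
$$
where $\pi_n$ is the polynomial of degree at most 2 for which $F_n$ and $F_0$ have the same moments of orders 0, 1 and 2. The coefficients of $\pi_n$ solve a linear system. Its matrix is the nonsingular Gram matrix, under $F_0$, of the monomials of degree at most 2, and its right side is $O(M^2/n)$. So $\pi_n\to0$ uniformly on the support of $F_0$.

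For large $n$, therefore, $F_n$ is a distribution on $\mathcal Q$ with identity covariance matrix. Its density is at least half that of $F_0$, and its $q$th moment is at most $2R^q+7$. Hence $F_n\in\mathcal F$ if $C_3$ is small and $C_4$ is large.

*Step 2: An event.* Put $\boldsymbol\Delta=\widehat{\boldsymbol\Sigma}_X-\mathbf I$. Under $F_n$, the product of the first two centred components of $X$ has mean 0, variance tending to 1, and bounded moment of order $q/2>2$. By Lyapunov's central limit theorem, $n^{1/2}\Delta_{12}$ is asymptotically standard normal. Each cube is missed by the sample with probability at most $e^{-3}$, and $P\{N(0,1)\ge\frac12\}-2e^{-3}>0.208$.

So, for a sufficiently large constant $K'$ and all large $n$, the following event has probability at least $\frac15$:
$$
\text{both cubes contain sample points},\qquad\Delta_{12}\ge\tfrac12n^{-1/2},\qquad\|\boldsymbol\Delta\|\le K'n^{-1/2}.
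$$
We work on this event, where all the order bounds below are deterministic. Put $s_0=\frac12M\Delta_{12}$ and $\theta=s_0/(4R)$. Then $\frac14\rho\le s_0\le\frac12K'\rho$.

*Step 3: Matrices near the identity have a large score.* Let $\mathbf G=\mathbf I+\mathbf E$ be admissible, with $\|\mathbf E\|\le k_0\rho$, where $k_0=1/(32Rp^{1/2})$. The $(1,2)$ entry of $\mathbf G\widehat{\boldsymbol\Sigma}_X\mathbf G^{\rm T}=\mathbf I$ gives
$$
E_{12}+E_{21}=-\Delta_{12}+O(\rho^2).
$$
For sample points $x\in\mathcal C_1$ and $y\in\mathcal C_2$,
$$
(\mathbf Gx)^{(2)}\le ME_{21}+p^{1/2}k_0\rho+o(\rho),\qquad(\mathbf Gy)^{(1)}\le ME_{12}+p^{1/2}k_0\rho+o(\rho).
$$
Averaging these bounds, and using $M\rho^2=o(\rho)$, we see that the score of $\mathbf G$ is at least
$$
s_0-\frac{\rho}{32R}-o(\rho).\tag{4.4}
$$

*Step 4: A rotation towards the third axis does better.* Let $\mathbf L=(e_1+e_2)e_3^{\rm T}-e_3(e_1+e_2)^{\rm T}$, a skew-symmetric matrix of norm $2^{1/2}$. Then
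$$
\mathbf G_*=e^{\theta\mathbf L}\mathbf T=\mathbf I+\theta\mathbf L-\tfrac12\boldsymbol\Delta+O(\rho^2)
$$
is admissible. If $x$ is in the support of $F_0$, each component of $\mathbf G_*x$ is at least $-R\{2^{1/2}\theta+o(\rho)\}$, which exceeds $-\frac12s_0$ for large $n$.

If $x\in\mathcal C_1$, then $\mathbf G_*x=x+O(M\rho)=x+o(1)$. So all components but the second are positive, while
$$
(\mathbf G_*x)^{(2)}=\theta-\tfrac12M\Delta_{12}+o(\rho)=\theta-s_0+o(\rho).
$$
The same holds on $\mathcal C_2$, with the first two coordinates interchanged. Since $\rho/(16R)\le\theta\le\frac14s_0$, the score of $\mathbf G_*$ is at most
$$
s_0-\frac{\rho}{16R}+o(\rho).
$$

For large $n$ this is smaller than (4.4), so no minimiser lies within $k_0\rho$ of $\mathbf I$. Permuting the rows of a minimiser gives another minimiser, and hence $\|\widehat{\mathbf G}-\mathbf U\|>k_0\rho$ for every permutation matrix $\mathbf U$. As $\|\widehat{\mathbf G}\mathbf A^{-1}\|\le2C_5^{-1/2}$, the first identity in (4.2) proves the theorem with $k=\frac12k_0C_5^{1/2}$. ∎

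### 4.5. The wedged-in condition

A nonnegative $X$ is wedged in $\mathcal Q$ if the only orthogonal matrices $\mathbf O$ with $P(\mathbf OX\in\mathcal Q)=1$ are permutations. If $F\in\mathcal F$, every box $a_vD_v(h)$ with $0<h\le\gamma$ has positive probability. Lemma 1, with $\eta=0$ and $h\downarrow0$, therefore shows that $X$ is wedged in $\mathcal Q$. In particular, the distributions $F_n$ of Theorem 2 satisfy this assumption of BHR too.

For completeness, BHR's Theorem 1, that the scores are unique up to permutation exactly when $X$ is wedged in $\mathcal Q$, is immediate from the definition. The possible score vectors are the nonnegative vectors $\mathbf OX$ with $\mathbf O$ orthogonal, and $\mathbf OX=\mathbf UX$ with probability 1 forces $\mathbf O=\mathbf U$, because $\operatorname{cov}X=\mathbf I$.
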